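# Regret Beyond Linear Transformations: Each Coin Toss Halves the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction with $n$ actions when regret is measured against a ball of $C^\alpha$ transformations of mixed strategies. The agent may toss $b$ fair coins in total, and its mixed strategies are otherwise determined by past rewards. Regret is averaged over the coins before the best transformation is chosen. Let $m=\lceil (n-1)/2^b\rceil$. For fixed $n$, $b$ and $\alpha$, we prove that the minimax regret over reward sequences of length $T$ is $\Theta(T^{1-\alpha/m})$ if $\alpha<m/2$ and $m\ge2$, and $\Theta(\sqrt T)$ if $\alpha>m/2$. At $\alpha=m/2$ we determine it up to a logarithmic factor. The upper bound rests on an extension of Brouwer's theorem to $2^b$ equally weighted strategies of small support. The lower bound shows that no other use of the coins gives a better exponent.

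## 1 Introduction

Marks, Greenwald and Gondek (2004) obtain regret $O(\sqrt T)$ against linear transformations of mixed strategies by playing a fixed point in each round. Their expected regret matching algorithms compute the mixed strategy deterministically from past rewards. They also show that no-internal-regret is the strongest property that time-invariant linear transformations can define. We ask how far their rate survives when the transformations are nonlinear.

The answer depends on randomness. On pure strategies every transformation agrees with a linear one. So an agent with unlimited randomness can adopt its sampled action as its strategy and keep the rate $\sqrt T$. We show that a deterministic agent with $n\ge4$ actions must suffer regret of order $T^{1-1/(n-1)}$ against Lipschitz transformations. Our main result describes what lies between these cases. Each fair coin, tossed once before play, halves the dimension $n-1$ in this exponent, rounding up, until the rate reaches $\sqrt T$.

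Fixed point algorithms for nonlinear transformations are due to Stoltz and Lugosi (2007), Hazan and Kale (2007), and Gordon, Greenwald and Marks (2008). Rakhlin, Sridharan and Tewari (2011) bound such regret using covering numbers, and for $b=0$ our upper bound is a routine combination of these ideas. Zhang et al. (2024) show that distributions over strategies avoid the computational hardness of nonlinear fixed points. They construct $K$ equally weighted strategies that are fixed in expectation up to error $O(1/K)$. With $K$ constant, we need zero error and small supports as well. The recent lower bounds of Zhang et al. (2025) and Anagnostides et al. (2026) concern finite-dimensional sets of transformations and unrestricted randomness. We know of no earlier result giving the exponent as a function of the number of coins.

Section 2 sets up the problem. Section 3 proves the fixed point theorem and the upper bound, and Section 4 proves the lower bound. Section 5 combines them.

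## 2 Transformations and Regret

### 2.1 The Model

The actions are $0,1,\dots,d$, where $d=n-1\ge1$. Let $Q$ be the simplex of mixed strategies, with vertices $e_0,\dots,e_d$. Let $Q^{(j)}$ be the set of strategies supported on at most $j+1$ actions. The rewards $r^1,\dots,r^T\in[0,1]^n$ are fixed before play. The agent knows $T$, and sees $r^t$ after choosing its strategy for round $t$.

A *deterministic algorithm* chooses that strategy as a function of $r^1,\dots,r^{t-1}$. As in expected regret matching, it does not consult realized actions. A *$b$-coin algorithm* is a list of $K=2^b$ deterministic algorithms, one of which is selected uniformly at random. This also covers agents who toss their $b$ coins during play. We write $x^t_k\in Q$ for the strategy of the $k$th algorithm at time $t$. Throughout,

$$m=\lceil d/K\rceil. \tag{1}$$

Constants may depend on $n$, $b$ and $\alpha$, but not on $T$.

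### 2.2 Transformations

Write $\alpha=p+\beta$, with $p\ge0$ an integer and $0<\beta\le1$. We use $q_1,\dots,q_d$ as coordinates on $Q$. The $C^\alpha$ norm of a map on $Q$ is the largest among the sup norms of its partial derivatives of orders $0,\dots,p$ and the $\beta$-Hölder constants of those of order $p$. Define

$$\Phi_\alpha=\{\phi:Q\to Q\ :\ \|\phi-\mathrm{id}\|_{C^\alpha}\le1\}. \tag{2}$$

This set is convex and contains the identity. The radius $1$ affects only constants, because replacing $\phi$ by $(1-\lambda)\mathrm{id}+\lambda\phi$ multiplies its regret by $\lambda$. The case $\alpha=1$ is that of Lipschitz transformations.

### 2.3 Regret

Let $\rho_\phi(r,q)=r\cdot(\phi(q)-q)$. The *expected regret* of a $b$-coin algorithm is

$$R^T=\sup_{\phi\in\Phi_\alpha}\frac1K\sum_{k=1}^K\sum_{t=1}^T\rho_\phi(r^t,x_k^t). \tag{3}$$

This is the usual regret of a learner who outputs a distribution over strategies, as in Zhang et al. (2024). Let $V_b(T)$ be the infimum over $b$-coin algorithms of the supremum of $R^T$ over reward sequences. Let $\bar V_b(T)$ be defined in the same way, but with the supremum in (3) moved inside the average over $k$.

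**Proposition 1** *We have $V_b(T)=\Omega(\sqrt T)$ and $2^{-b}V_0(T)\le\bar V_b(T)\le V_0(T)$.*

**Proof**

Draw the rewards independently and uniformly from $\{e_0,\mathbf 1-e_0\}$. Every algorithm earns $T/2$ in expectation, while the better of actions $0$ and $1$ earns $T/2+\Omega(\sqrt T)$. For some constant $\lambda>0$, the maps $q\mapsto(1-\lambda)q+\lambda e_i$ lie in $\Phi_\alpha$. This gives the first claim.

Ignoring the coins gives $\bar V_b\le V_0$. For the remaining inequality, choose a reward sequence that is nearly worst for the first of the $K$ deterministic algorithms. The others have non-negative regret because $\mathrm{id}\in\Phi_\alpha$. ∎

## 3 Regret Matching with Coins

### 3.1 Fixed Point Strategies

The following theorem takes the place of Theorem 4 of Marks, Greenwald and Gondek. For $b=0$ it is Brouwer's theorem. For constant $\phi$ it is a case of the theorem of Dobbins (2015) on barycenters of points in faces of a polytope.

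The device of equalizing distances to the low-dimensional faces comes from Dobbins and from Blagojević, Frick and Ziegler (2019). Parity arguments using the symmetries of a binary tree appear in Gromov (2003).

**Theorem 2 (Sparse Fixed Point Strategies)** *Let $K=2^b$ and let $\phi:Q\to Q$ be continuous. There exist $x_1,\dots,x_K\in Q^{(m)}$ such that*

$$\sum_{k=1}^K\phi(x_k)=\sum_{k=1}^Kx_k. \tag{4}$$

**Proof**

Let $o$ be the center of $Q$. It suffices to treat $(1-\gamma)\phi+\gamma o$ for $\gamma\in(0,1)$, since we can then let $\gamma\to0$ and use compactness. So assume that $\phi$ takes values in a compact convex set $C\ni o$ contained in the relative interior $Q^\circ$.

*Halving a strategy.* Given $q\in Q$, divide the circle $\mathbb R/\mathbb Z$, starting from $0$, into consecutive open arcs $J_0,\dots,J_d$ of lengths $q_0,\dots,q_d$. For $\theta\in\mathbb R/\mathbb Z$ define $S(q,\theta)\in Q$ by

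$$S(q,\theta)_i=2\,\bigl|J_i\cap[\theta,\theta+\tfrac12]\bigr|. \tag{5}$$

The map $S$ is continuous, and $S(q,\theta)$ and $S(q,\theta+\frac12)$ average to $q$. An action belongs to both of their supports only if its arc contains $\theta$ or $\theta+\frac12$. Therefore

$$|\operatorname{supp}S(q,\theta)|+|\operatorname{supp}S(q,\theta+\tfrac12)|\le|\operatorname{supp}q|+2. \tag{6}$$

*A system of equations.* Label the nodes of a binary tree of depth $b$ by binary words $\nu$. Give each of the $K-1$ internal nodes an angle $\theta_\nu$, so that $\theta$ ranges over the torus $\mathbb T=(\mathbb R/\mathbb Z)^{K-1}$. Set

$$x_\varnothing=q,\qquad x_{\nu i}=S(x_\nu,\theta_\nu+i/2)\quad(i=0,1). \tag{7}$$

The $K$ leaf strategies average to $q$.

Let $d_l=\lceil d/2^l\rceil$, and let $w_l(x)$ be $1$ minus the sum of the $d_l+1$ largest coordinates of $x$. This function is continuous and vanishes exactly on $Q^{(d_l)}$. Define

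$$\Xi(q,\theta)=\Bigl(q-\frac1K\sum_{|\nu|=b}\phi(x_\nu),\ \ \bigl(w_{|\nu|+1}(x_{\nu0})-w_{|\nu|+1}(x_{\nu1})\bigr)_{|\nu|<b}\Bigr). \tag{8}$$

The first component has coordinate sum zero, so we regard $\Xi$ as a map to $\mathbb R^d\times\mathbb R^{K-1}$.

At a zero of $\Xi$ the leaves satisfy (4). They also lie in $Q^{(m)}$, by induction on the level. Indeed, suppose $|\nu|=l<b$ and $x_\nu\in Q^{(d_l)}$. By (6), one child has support of size at most $\lfloor(d_l+3)/2\rfloor=d_{l+1}+1$. So $w_{l+1}$ vanishes at that child, and by (8) it vanishes at both.

*Existence of a zero.* Let $G$ be the automorphism group of the rooted tree. An element $g$ is specified by bits $s_\nu$ at the internal nodes, through $g(\nu i)=g(\nu)(i\oplus s_\nu)$. Thus $|G|=2^{K-1}$. Let $G$ act trivially on $Q$ and $\mathbb R^d$, and on $\mathbb T$ and $\mathbb R^{K-1}$ by

$$(g\theta)_{g(\nu)}=\theta_\nu+s_\nu/2,\qquad (gy)_{g(\nu)}=(-1)^{s_\nu}y_\nu. \tag{9}$$

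The action on $\mathbb T$ is free: if $g\theta=\theta$, then $s_\nu=0$ at the root, then at its children, and so on. Induction using (7) gives $x_{g(\nu)}(q,g\theta)=x_\nu(q,\theta)$. Hence $\Xi$ is equivariant.

The map

$$\Xi_0(q,\theta)=\bigl(q-o,\ (\cos2\pi\theta_\nu)_{|\nu|<b}\bigr) \tag{10}$$

is also equivariant. It has $2^{K-1}$ zeros, all nondegenerate, and by freeness they form a single orbit. Every zero of $(1-t)\Xi_0+t\Xi$, for $t\in[0,1]$, has $q\in C$.

These maps therefore descend to a homotopy of sections of a vector bundle of rank $d+K-1$ over the manifold $(Q^\circ\times\mathbb T)/G$, which has the same dimension. The homotopy has compact zero set, and its initial section has exactly one zero, which is nondegenerate.

Suppose $\Xi$ had no zero. By smooth approximation and transversality (Hirsch 1976), we could make the homotopy transverse to the zero section while keeping the initial section, compactness of the zero set, and the absence of zeros at $t=1$. The zero set would then be a compact one-dimensional manifold with exactly one boundary point, which is impossible. ∎

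The value $m$ cannot be reduced. Let $\phi$ be constant, with a value $u$ that has full support and $u_0>1-1/K$. Then (4) forces every $x_k$ to use action $0$, and some $x_k$ to use at least $m$ of the other actions.

### 3.2 Regret Bounds

Theorem 2 lets the agent remain on $Q^{(m)}$, so it needs to learn transformations only on an $m$-dimensional set. We use the chaining method of Cesa-Bianchi and Lugosi (1999), together with two standard facts.

- A bounded set of $C^\alpha$ functions on an $m$-dimensional simplex has sup-norm $\epsilon$-nets of cardinality $\exp O(\epsilon^{-m/\alpha})$. This is due to Kolmogorov and Tikhomirov; see van der Vaart and Wellner (1996), Theorem 2.7.1.
- If the gains of $M$ experts lie in an interval of length $B$ in each round, then suitably tuned exponential weights has regret at most $B\sqrt{(T/2)\ln M}$ on every sequence. See Cesa-Bianchi and Lugosi (2006), Theorem 2.2.

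**Theorem 3 (Upper Bound)** *For every $n\ge2$, $b\ge0$ and $\alpha>0$,*

$$V_b(T)=\begin{cases}O(T^{1-\alpha/m})&\text{if }\alpha<m/2,\\ O(\sqrt T\log T)&\text{if }\alpha=m/2,\\ O(\sqrt T)&\text{if }\alpha>m/2.\end{cases} \tag{11}$$

**Proof**

Measure the distance between transformations by $\sup_{q\in Q^{(m)}}\|\phi(q)-\phi'(q)\|_1$, which is at most $2$. Since $Q^{(m)}$ is a finite union of $m$-dimensional simplices, there are $2^{1-j}$-nets $\mathcal N_j\subset\Phi_\alpha$ with $\mathcal N_0=\{\mathrm{id}\}$ and $\ln|\mathcal N_j|=O(2^{jm/\alpha})$.

Form a tree with levels $\mathcal N_0,\dots,\mathcal N_J$ by attaching each element to a nearest element of the previous level. Delete nodes that have no descendant at level $J$.

In each round, every leaf proposes itself. Every other node proposes a convex combination of its children's proposals, using exponential weights. Let $\phi^t$ be the root's proposal. Apply Theorem 2 to $\phi^t$, with a fixed rule for choosing among solutions, to obtain $x_1^t,\dots,x_K^t$. When $r^t$ is revealed, credit each proposal $\phi$ with the gain

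$$\ell_t(\phi)=\frac1K\sum_k\rho_\phi(r^t,x_k^t). \tag{12}$$

The whole tuple $x^t$ is a function of past rewards. The $k$th deterministic algorithm computes it and plays $x_k^t$.

The function $\ell_t$ is affine and $1$-Lipschitz for our distance. By (4), $\ell_t(\phi^t)=0$. All proposals below a node at level $j-1$ lie within $2^{3-j}$ of that node, so its children's gains lie in an interval of length $2^{4-j}$.

Given $\phi\in\Phi_\alpha$, add the exponential weights bounds along the path from the root to a leaf nearest to $\phi$. This gives

$$\begin{aligned}\sum_t\ell_t(\phi)&\le2^{1-J}T+\sum_{j=1}^J2^{4-j}\sqrt{(T/2)\ln|\mathcal N_j|}\\&=O\Bigl(2^{-J}T+\sqrt T\sum_{j=1}^J2^{j(m/(2\alpha)-1)}\Bigr).\end{aligned} \tag{13}$$

Taking $J=\lceil(\alpha/m)\log_2T\rceil$ yields (11). ∎

## 4 Lower Bounds

An arbitrary algorithm need not stay on $Q^{(m)}$, or on any set chosen in advance. We defeat it by revealing a random transformation gradually, so that every approximate solution of (4) is disturbed in each round. Hiding a fixed point at the end of a long path goes back to Hirsch, Papadimitriou and Vavasis (1989). Here we must also prevent the displacements at $K$ different points from cancelling.

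### 4.1 From Transformations to Rewards

Let $\phi_\omega\in\Phi_\alpha$ be indexed by a finite string $\omega$ of independent fair signs. For a prefix $\pi$ and a tuple $x\in Q^K$, put

$$v_\pi(x)=\mathbb E\Bigl[\frac1K\sum_k(\phi_\omega(x_k)-x_k)\ \Big|\ \omega\text{ begins with }\pi\Bigr]. \tag{14}$$

Call position $j$ *$\epsilon$-splitting* if, for every prefix $\pi$ of length $j-1$ and every $x\in Q^K$,

$$\max\{\|v_{\pi+}(x)\|_1,\ \|v_{\pi-}(x)\|_1\}\ge\epsilon. \tag{15}$$

As in Hazan and Kale (2007), the rewards will point along the displacement.

**Lemma 4** *If at least $T$ positions are $\epsilon$-splitting, then $V_b(T)\ge\epsilon T/4$.*

**Proof**

Fix a $b$-coin algorithm and splitting positions $j_1<\dots<j_T$. Draw $\omega$ at random, and let $\pi_t$ be its prefix of length $j_t$. Define $r^t$ recursively as the indicator vector of the positive coordinates of $v_{\pi_t}(x^t)$.

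Then $r^t$ is determined by $\pi_t$, and the tuple $x^t$ is determined by the first $j_t-1$ signs. Hence

$$\mathbb E[r^t\cdot v_\omega(x^t)]=\mathbb E[r^t\cdot v_{\pi_t}(x^t)]=\tfrac12\mathbb E\|v_{\pi_t}(x^t)\|_1\ge\epsilon/4. \tag{16}$$

The second equality holds because the coordinates sum to zero, and the inequality follows from (15). Sum over $t$ and fix an $\omega$ for which the total is at least its mean. This fixes a reward sequence on which $\phi_\omega$ witnesses $R^T\ge\epsilon T/4$. ∎

### 4.2 Long Sets

In the rest of this section $h\in(0,1]$ is a small scale parameter, and constants do not depend on $h$. Distances in $Q$ are in the $\ell_\infty$ norm.

Call a function *$h$-smooth* if, for each $i\ge0$, its derivatives of order $i$ are $O(h^{-i})$. This property is preserved by sums and products of boundedly many functions, by composition with fixed smooth functions, and by division by an $h$-smooth function that is at least $1$. An $h$-smooth function has $C^\alpha$ norm $O(h^{-\alpha})$.

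Let

$$Z_0=\{q:q_0\ge\tfrac12\},\qquad Z_1=\{q:q_0\le\tfrac14\}. \tag{17}$$

An *$\eta$-chain* is a finite sequence whose consecutive points are at distance at most $\eta$. For an integer $L\ge1$, a set $U\subset Q$ is *$(\eta,L)$-long* if every $\eta$-chain in $U$ from $Z_0$ to $Z_1$ has at least $L$ steps.

Such a set divides into layers. The *depth* of $q\in U$ is the least number of steps in an $\eta$-chain in $U$ from $Z_0$ to $q$, truncated at $L$. It is $L$ if there is no such chain. Let $U_s$ be the set of points of depth $s$. Then $U_0=U\cap Z_0$ and $U\cap Z_1\subset U_L$. Points at distance at most $\eta$ have depths differing by at most one.

Convolve the indicator of the $\eta/4$-neighborhood of $U_s$, taken in the affine hull of $Q$, with a smooth probability density of radius $\eta/5$. This gives *layer functions* $\psi_0,\dots,\psi_L:Q\to[0,1]$ such that

$$\psi_s=1\text{ on }U_s,\qquad \operatorname{supp}\psi_s\cap\operatorname{supp}\psi_{s'}=\varnothing\ \text{ if }|s-s'|\ge2. \tag{18}$$

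If $\eta$ is a constant multiple of $h$, then all combinations of the $\psi_s$ with coefficients in $[-1,1]$ are $h$-smooth, with uniform bounds.

We now give scores to actions $1,\dots,d$ so that the set where any $j$ of them nearly tie is long.

**Lemma 5** *For each $j\in\{1,\dots,d\}$ there are constants $\delta,\kappa,c>0$ such that, for all sufficiently small $h$, there are $h$-smooth functions $f_1,\dots,f_d$ on $Q$ with the following properties.*

1. *$|f_i(q)-q_i|+\delta\le1/(16d)$ for all $i$ and $q$.*
2. *For each $q$, the map $i\mapsto f_i(q)-q_i$ is a polynomial of degree less than $j$.*
3. *The set*
$$U=\{q:\text{some }j\text{ of }f_1(q),\dots,f_d(q)\text{ lie in an interval of length }\delta\} \tag{19}$$
*is $(\kappa h,L)$-long for some $L\ge ch^{-j}$.*

**Proof**

For $j=1$ take $f_i(q)=q_i$, $\delta=1/(16d)$ and $\kappa=1$. Here $U=Q$, and a chain from $Z_0$ to $Z_1$ needs at least $1/(4h)$ steps.

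Suppose the lemma holds for some $j<d$, and let $\psi_s$ be the layer functions of $U$. Define

$$a=\sum_{s\equiv0\ (\mathrm{mod}\ 4)}\psi_s,\qquad \epsilon=\frac{\delta}{4d^j},\qquad f_i'=f_i+\epsilon\,i^ja,\qquad \delta'=\frac{\epsilon}{d\,2^{d+4}}. \tag{20}$$

The function $a$ is $h$-smooth with values in $[0,1]$. It equals $1$ on layers $s\equiv0$ and $0$ on layers $s\equiv2\pmod4$.

Since $0\le f_i'-f_i\le\delta/4$ and $\delta'\le\delta/2$, properties 1 and 2 hold for $f'$, $\delta'$ and $j+1$. The same inequalities show that the corresponding set $U'$ is contained in $U$.

For $I\subset\{1,\dots,d\}$ with $|I|=j+1$, consider the divided difference

$$\Delta_Iy=\sum_{i\in I}\frac{y_i}{\prod_{l\in I\setminus\{i\}}(i-l)}. \tag{21}$$

It vanishes on polynomials in $i$ of degree less than $j$, including constants, and it equals $1$ on $i^j$. Also $|\Delta_Iy|\le d\max_{i\in I}|y_i|$. If $q\in U'$ and $I$ indexes the nearly tied scores, it follows that

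$$|\Delta_Iq+\epsilon a(q)|=|\Delta_If'(q)|\le d\delta'. \tag{22}$$

If in addition $q$ is within $\delta'$ of a point $q^*$, then $|\Delta_Iq^*+\epsilon a(q)|\le2d\delta'$. So on the part of $U'$ within $\delta'$ of $q^*$, the values of $a$ lie in at most $2^d$ intervals, each of length $4d\delta'/\epsilon=2^{-d-2}$.

Choose a constant $\kappa'\le\kappa$ so that $a$ changes by at most $2^{-d-2}$ over distance $\kappa'h$. Consider a $\kappa'h$-chain in $U'$ along which $a$ goes from $1$ to $0$. Every point of $[0,1]$ is within $2^{-d-3}$ of a value of $a$ on this chain. If the chain stayed within $\delta'$ of its first point, then $[0,1]$ would be covered by $2^d$ intervals of length $2^{-d-1}$, which is impossible. The chain therefore has at least $\delta'/(\kappa'h)$ steps.

Any $\kappa'h$-chain in $U'$ from $Z_0$ to $Z_1$ is also a $\kappa h$-chain in $U$. It visits every layer of $U$, with first visits in increasing order. The portions between its first visits to $U_{4s}$ and $U_{4s+2}$ give at least $\lfloor L/4\rfloor$ disjoint chains of the kind just considered. Its number of steps is thus at least

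$$\lfloor L/4\rfloor\,\frac{\delta'}{\kappa'h}=\Omega(h^{-(j+1)}). \tag{23}$$

This is property 3 for $j+1$. ∎

### 4.3 A Hard Family of Transformations

**Theorem 6 (Lower Bound)** *If $m\ge2$, then $V_b(T)=\Omega(T^{1-\alpha/m})$ for every $\alpha>0$.*

**Proof**

Apply Lemma 5 with $j=m$ to obtain $f$, $\delta$, $U$ and $L\ge ch^{-m}$. Let $\psi_0,\dots,\psi_L$ be the layer functions of $U$.

*Random scores.* Let $D\ge d^2$ be a fixed power of two. Let $\xi_0,\dots,\xi_L$ be independent and uniform on $\{1/D,2/D,\dots,1\}$. Put

$$F_i=f_i+\frac{\delta i}{2d}\sum_s\xi_s\psi_s,\qquad \zeta=\frac{\delta}{4dD}. \tag{24}$$

By (18), $0\le F_i-f_i\le\delta$.

Fix a smooth non-decreasing $H:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $i$ and $l$ ranging over $1,\dots,d$, define

$$y_i=H(3-4q_0)\prod_{l\ne i}H\Bigl(\frac{F_i-F_l}{\zeta}\Bigr),\qquad y_0=1-\sum_iy_i, \tag{25}$$

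$$\Gamma_i=\prod_{l\ne i}H\Bigl(1+\frac{f_i-f_l}{\delta}\Bigr),\qquad z_i=\frac{\Gamma_i}{\sum_l\Gamma_l},\qquad z_0=0, \tag{26}$$

$$g=H(8q_0-1)\,y+\bigl(1-H(8q_0-1)\bigr)z. \tag{27}$$

At most one of $y_1,\dots,y_d$ is positive, since $y_i>0$ requires $F_i$ to be strictly largest. An index maximizing $f_i$ has $\Gamma_i=1$, so the denominator in (26) is at least $1$. Thus $g$ is an $h$-smooth map from $Q$ to $Q$. We need four of its properties.

(a) *If $i\ge1$ and $g_i(q)>0$, then $f_i(q)\ge\max_lf_l(q)-\delta$.* This follows from (25), (26) and $0\le F_l-f_l\le\delta$.

(b) *If $g_i(q)>0$, for any $i\ge0$, then $q_i\ge1/(8d)$.* For $i=0$, line (27) gives $q_0>1/8$. For $i\ge1$ we have $q_0<3/4$, so $\max_{l\ge1}q_l\ge1/(4d)$. By (a) and property 1 of Lemma 5, $q_i$ is within $1/(8d)$ of this maximum.

(c) *If $q\notin Z_1$, then at most one of $g_1(q),\dots,g_d(q)$ is positive.* Indeed, $g=y$ there.

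(d) *If $q\in U_s$ and $s\ge1$, then $\mathbb E[g_0(q)\mid\xi_{s'},\ s'\ne s]\le1/2$.* Here $q_0<1/2$, so $g_0(q)=0$ unless $|F_i(q)-F_l(q)|<\zeta$ for some $i\ne l$. Since $\psi_s(q)=1$, the $D$ possible values of this difference are spaced at least $2\zeta$ apart. Each pair therefore satisfies the inequality with conditional probability at most $1/D$, and $\binom d2/D\le1/2$.

*The transformations.* Define $u\in Q$ and $\tau>0$ by

$$u_0=1-\frac1{4K},\qquad u_i=\frac1{4Kd}\quad(i\ge1),\qquad \tau=\frac1{24Kd}. \tag{28}$$

Let $\sigma_0,\dots,\sigma_L$ be further independent fair signs, and set

$$\phi(q)=q+\lambda\Bigl(u-g(q)+\tau\sum_s\sigma_s\psi_s(q)\,(e_0-e_1)\Bigr). \tag{29}$$

The expression in parentheses is $h$-smooth. So we can take $\lambda=c'h^\alpha$, with $c'>0$ constant, such that $\|\phi-\mathrm{id}\|_{C^\alpha}\le1$ and $\lambda\le1/(8d)$ for every outcome.

The coordinates of $\phi(q)$ sum to $1$. They are non-negative, because $q_i\ge\lambda g_i(q)$ by (b), while $u_i\ge2\tau$ and $|\sum_s\sigma_s\psi_s|\le2$. Hence $\phi\in\Phi_\alpha$.

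*Splitting positions.* Encode each $\xi_s$ by $\log_2D$ fair signs, and list the random choices in the order $\xi_0,\sigma_0,\xi_1,\sigma_1,\dots$. We claim that the position of each $\sigma_s$ is $(\lambda\tau/K)$-splitting.

Suppose not. Then for some prefix $\pi$ ending with $\xi_s$, and some $x\in Q^K$, both $v_{\pi+}(x)$ and $v_{\pi-}(x)$ have norm less than $\lambda\tau/K$. Write $\bar g=\mathbb E[g\mid\xi_0,\dots,\xi_s]$, evaluated at this prefix. By (29),

$$\Bigl|u_i-\frac1K\sum_k\bar g_i(x_k)\Bigr|<3\tau\qquad(i=0,\dots,d). \tag{30}$$

For $i=0$ this gives $\sum_k(1-\bar g_0(x_k))<\frac14+\frac1{8d}<\frac12$. Therefore

$$\bar g_0(x_k)>\tfrac12\quad\text{for every }k. \tag{31}$$

For $i\ge1$ we have $u_i=6\tau$, so (30) gives $\bar g_i(x_k)>0$ for some $k$. By the pigeonhole principle, one of the points $x_k$, call it $q$, has $\bar g_i(q)>0$ for at least $m$ indices $i\ge1$. The functions $f_i$ are not random, so (a) shows that $q\in U$. Let $s'$ be its depth.

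If $s'>s$, then (d) contradicts (31).

If $s'<s$, then $s'<L$, so $q\notin Z_1$. By (18), $g(q)$ depends only on variables $\xi_l$ with $l\le s'+1\le s$. Hence $\bar g(q)=g(q)$, and (c) contradicts $m\ge2$.

So $s'=s$ and $\psi_s(q)=1$. The zeroth coordinates of $v_{\pi+}(x)$ and $v_{\pi-}(x)$ then differ by

$$\frac{2\lambda\tau}{K}\sum_k\psi_s(x_k)\ge\frac{2\lambda\tau}{K}. \tag{32}$$

This is impossible when both vectors have norm less than $\lambda\tau/K$, which proves the claim.

For large $T$ take $h=(c/T)^{1/m}$, so that $L\ge T$. Lemma 4 gives $V_b(T)\ge\lambda\tau T/(4K)=\Omega(T^{1-\alpha/m})$. ∎

## 5 Optimal Rates

### 5.1 The Minimax Regret

**Theorem 7** *Fix $n\ge2$, $b\ge0$ and $\alpha>0$, and let $m=\lceil(n-1)/2^b\rceil$.*

1. *If $\alpha<m/2$ and $m\ge2$, then $V_b(T)=\Theta(T^{1-\alpha/m})$.*
2. *If $\alpha>m/2$, then $V_b(T)=\Theta(\sqrt T)$.*
3. *If $\alpha=m/2$, then $V_b(T)$ is $\Omega(\sqrt T)$ and $O(\sqrt T\log T)$.*

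**Proof**

Combine Proposition 1 with Theorems 3 and 6. ∎

**Corollary 8** *Against Lipschitz transformations, expected regret $O(\sqrt T\log T)$ is achievable with $b$ coins if and only if $2^b\ge(n-1)/2$.*

**Proof**

The condition is equivalent to $m\le2$. If it fails, the minimax regret is $\Omega(T^{2/3})$. ∎

### 5.2 Examples

For $17$ actions and Lipschitz transformations, Theorem 7 gives the following rates.

| Coins $b$ | Dimension $m$ | Order of $V_b(T)$ |
|---|---|---|
| $0$ | $16$ | $T^{15/16}$ |
| $1$ | $8$ | $T^{7/8}$ |
| $2$ | $4$ | $T^{3/4}$ |
| $3$ | $2$ | between $\sqrt T$ and $\sqrt T\log T$ |
| $4$ | $1$ | $\sqrt T$ |

The order of expectation and maximization matters here. Proposition 1 of Marks, Greenwald and Gondek compares the two orders by Jensen's inequality, and in their linear setting both have minimax rate $\sqrt T$. For an expectation over finitely many coins and nonlinear transformations, the exponents can differ. In the last row of the table $V_4(T)=\Theta(\sqrt T)$, whereas our Proposition 1 gives $\bar V_4(T)=\Theta(T^{15/16})$.

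## 6 Conclusion

For $n\ge3$ actions, the $\sqrt T$ rate of deterministic regret matching extends to $C^\alpha$ transformations when $\alpha>(n-1)/2$, and no deterministic algorithm attains it when $\alpha<(n-1)/2$. With $b$ fair coins, the dimension $n-1$ is replaced by $m=\lceil(n-1)/2^b\rceil$.

Two cases remain open. There is a logarithmic gap at $\alpha=m/2$, and for $m=1$ with $\alpha<1/2$ we have no lower bound matching $O(T^{1-\alpha})$. We also make no claim of computational efficiency. Finally, Section 4 applies to a uniform choice among any number $K$ of deterministic algorithms, while the proof of Theorem 2 needs $K$ to be a power of two. We do not know whether the dimension $\lceil(n-1)/K\rceil$ is attainable for every $K$.

## Bibliography

Ioannis Anagnostides, Gabriele Farina, Maxwell Fishelson, Haipeng Luo and Jon Schneider (2026). Swap Regret Minimization Through Response-Based Approachability. arXiv:2602.06264.

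Pavle Blagojević, Florian Frick and Günter Ziegler (2019). Barycenters of Polytope Skeleta and Counterexamples to the Topological Tverberg Conjecture, via Constraints. *Journal of the European Mathematical Society*, 21, 2107-2116.

Nicolò Cesa-Bianchi and Gábor Lugosi (1999). On Prediction of Individual Sequences. *Annals of Statistics*, 27, 1865-1895.

Nicolò Cesa-Bianchi and Gábor Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Michael Gene Dobbins (2015). A Point in a $nd$-Polytope Is the Barycenter of $n$ Points in Its $d$-Faces. *Inventiones Mathematicae*, 199, 287-292.

Geoffrey Gordon, Amy Greenwald and Casey Marks (2008). No-Regret Learning in Convex Games. In *Proceedings of the 25th International Conference on Machine Learning*.

Mikhail Gromov (2003). Isoperimetry of Waists and Concentration of Maps. *Geometric and Functional Analysis*, 13, 178-215.

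Elad Hazan and Satyen Kale (2007). Computational Equivalence of Fixed Points and No Regret Algorithms, and Convergence to Equilibria. In *Advances in Neural Information Processing Systems 20*.

Michael D. Hirsch, Christos Papadimitriou and Stephen Vavasis (1989). Exponential Lower Bounds for Finding Brouwer Fixed Points. *Journal of Complexity*, 5, 379-416.

Morris W. Hirsch (1976). *Differential Topology*. Springer.

Casey Marks, Amy Greenwald and David Gondek (2004). Varieties of Regret in Online Prediction. Technical Report CS-04-09, Brown University.

Alexander Rakhlin, Karthik Sridharan and Ambuj Tewari (2011). Online Learning: Beyond Regret. In *Proceedings of the 24th Annual Conference on Learning Theory*.

Gilles Stoltz and Gábor Lugosi (2007). Learning Correlated Equilibria in Games with Compact Sets of Strategies. *Games and Economic Behavior*, 59, 187-208.

Aad van der Vaart and Jon Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

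Brian Hu Zhang, Ioannis Anagnostides, Gabriele Farina and Tuomas Sandholm (2024). Efficient $\Phi$-Regret Minimization with Low-Degree Swap Deviations in Extensive-Form Games. arXiv:2402.09670.

Brian Hu Zhang, Ioannis Anagnostides, Emanuel Tewolde, Ratip Emin Berker, Gabriele Farina, Vincent Conitzer and Tuomas Sandholm (2025). Learning and Computation of $\Phi$-Equilibria at the Frontier of Tractability. arXiv:2502.18582.
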